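# Limits of Finite-Difference Gradient Regularization: Lower Bounds for Forward Steps and Sparse Recovery by Backward Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient regularization (GR) can be computed exactly, by a forward finite difference, or by a backward one. Karakida et al. (2022) showed that the forward difference lowers the effective initialization scale of a diagonal linear network. They interpreted this as a bias towards sparse solutions, which the backward difference weakens. We ask how far this advantage extends, and find that the ranking can reverse when one evaluates the predictor itself. For $k$-sparse regression with $d$ isotropic Gaussian features and lazy initialization, we determine the limit of the flow, up to explicit errors, for every regularization coefficient. The backward difference applies an explicit thresholding rule and learns the signal from $k^2\,\mathrm{polylog}(d)$ samples. Exact GR, and forward differences with steps up to the same size, stay near the zero predictor even with $d/(k^2\,\mathrm{polylog}(d))$ samples. We also construct a distribution on which the backward difference needs one sample, whereas the forward difference for the same objective needs $\Omega(d^{1/3})$ samples to converge to a good predictor, whatever its ascent step.

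## 1 Introduction

Gradient regularization adds the squared gradient norm to the training loss (Barrett & Dherin, 2021). Its update contains a Hessian-vector product, which is often replaced by a finite difference. Karakida et al. (2022) observed that this choice affects generalization, and analyzed it in a diagonal linear network (DLN). There, GR acts as if the initialization $\alpha$ were replaced by a vector $\alpha_{GR}$. They proved that a small forward step decreases $\alpha_{GR}$, and that a backward step works in the opposite direction. Since small initialization leads to the minimum L1 solution, they concluded that the forward difference has the more desirable bias.

This analysis leaves two questions open. First, it assumes convergence and a small regularization coefficient, so it does not say how strong the bias can become. Second, it bounds $\alpha_{GR}$ and not the error of the predictor. The natural improvement would be a theorem saying that a well-tuned forward difference takes a lazily initialized network to a sparse solution.

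We show that this improvement fails in standard settings, and that it holds for the backward difference. Our contributions are as follows.

- For Gaussian sparse regression, we prove convergence and show that the solution is governed by one explicit number $\Gamma$. Exact and forward GR have $\Gamma\le0$ and learn almost nothing. Backward GR has $\Gamma>0$ and selects the coordinates whose magnitude exceeds $\sqrt{\log(d/n)/\Gamma}$. For fixed sparsity, this separates polylogarithmic from nearly linear sample size (Section 3).
- For one training sample and any initialization scale, we prove that every decrease of $\alpha_{GR}$ caused by GR strictly *increases* the L1 norm of the solution. Large backward steps approach the minimum L1 solution while $\alpha_{GR}\to\infty$ (Section 4).
- We give a sample-size lower bound for forward GR with no restriction on the ascent step (Section 4).

## 2 Preliminaries

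### 2.1 Gradient Regularization

For a loss $\mathcal L$, a coefficient $\gamma>0$ and a step $\varepsilon\in\mathbb R$, we study the flow of Karakida et al. (2022):

$$
\dot w=-\nabla\mathcal L(w)-\gamma\,\frac{\nabla\mathcal L(w+\varepsilon\nabla\mathcal L(w))-\nabla\mathcal L(w)}{\varepsilon}. \tag{1}
$$

Following their terminology, $\varepsilon>0$ is forward GR (F-GR) and $\varepsilon<0$ is backward GR (B-GR). At $\varepsilon=0$, the quotient means $\nabla^2\mathcal L\,\nabla\mathcal L$. This is exact GR, as computed by double backpropagation (DB). The choice $\varepsilon=\gamma$ gives sharpness-aware minimization (SAM; Foret et al., 2021) without gradient normalization.

### 2.2 Diagonal Linear Network

Products and functions of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. Given $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, the DLN is

$$
\beta=w_+^2-w_-^2,\qquad \mathcal L(w)=\frac1{4n}\|X\beta-y\|^2,\qquad w_\pm(0)=\alpha\mathbf 1,\quad \alpha>0.
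$$

When the flow converges, we write $\beta_\infty$ for the limiting predictor and $\alpha_{GR}=\sqrt{w_+(\infty)w_-(\infty)}$.

Without GR, an interpolating limit minimizes a potential that approaches the L1 norm as $\alpha\to0$ and the squared L2 norm as $\alpha\to\infty$, up to scaling. These are the rich and lazy regimes (Woodworth et al., 2020). Under convergence and boundedness assumptions, Karakida et al. (2022, Theorem 4.3) obtain the same potential with $\alpha$ replaced by

$$
\alpha_{GR}=\alpha\exp\!\big(-\gamma(c_0+\varepsilon c_1+\varepsilon^2c_2)+O(\gamma^2)\big),\qquad c_1=\frac{(X^\top y)^2}{2n^2}. \tag{2}
$$

The vectors $c_0\ge0$ and $c_2$ depend on the trajectory. Their Proposition 4.4 gives $\alpha_{GR,i}\le\alpha e^{-\gamma\varepsilon c_{1,i}/2}$ for small positive $\gamma$ and $\varepsilon$. Our results are compatible with these formulas. They limit what the formulas imply about sparsity.

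### 2.3 Related Work

Andriushchenko & Flammarion (2022) derived the effective initialization of SAM in DLNs, and found the effect much weaker for full-batch SAM than for its per-example version. Even et al. (2023) emphasized that the *shape* of the effective initialization matters as well as its scale. They showed that large-step gradient descent can shrink it most on the support of the signal, which hinders recovery. Our lower bounds rest on this mechanism, and the idea is theirs.

Sanyal et al. (2026) designed a modified gradient descent that reverses this imbalance. They prove its convergence for small steps, bound the recovery error in terms of trajectory-dependent quantities, and demonstrate the improvement experimentally. We show that an ordinary backward difference already reverses the imbalance. We also evaluate the trajectory, which gives an explicit predictor and sample-size guarantees. We know of no earlier recovery guarantee for B-GR.

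For one training sample, Matveev et al. (2025) showed that norm and sharpness minimizers differ. Moon et al. (2026) showed that SAM with logistic loss can amplify minor features first. Sparse recovery with about $k^2\log d$ samples is known for gradient descent with small initialization and early stopping (Vaškevičius et al., 2019). Our recovery result uses neither.

## 3 Implicit Bias on Gaussian Data

### 3.1 Setting

**Assumption 3.1.** The entries of $X$ are independent $\mathcal N(0,1)$, and $y=X\beta^*+\xi$. Moreover:

1. The fixed vector $\beta^*$ has support $S$ of size $k\ge1$, and $\|\beta^*\|_\infty\le1$.
2. The noise $\xi$ is independent of $X$, and $\|\xi\|^2\le n$.
3. For a parameter $M\ge M_0$, where $M_0$ is a sufficiently large absolute constant,

$$
M^{11}k(k+\log d)\ \le\ n\ \le\ \frac{d}{M^{11}k^2}. \tag{3}
$$

The parameter $M$ sets the range of steps that we cover, and its exponent is not optimized. Nothing is assumed about the trajectory. Define

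$$
\kappa=\frac{2\alpha^2d}{n},\qquad \Gamma=-\frac{\gamma\varepsilon}{1+2\gamma\kappa},\qquad T_\lambda(b)=\operatorname{sign}(b)\sqrt{\max(b^2-\lambda^2,0)}.
$$

Here $\kappa$ is the scale of the tangent kernel at initialization. We consider $\kappa\ge10$, that is, every $\alpha\ge\sqrt{5n/d}$. The letter $C$ denotes absolute constants.

### 3.2 Results

**Theorem 3.2.** *Under Assumption 3.1, with probability at least $1-1/d$, the following holds simultaneously for all $\kappa\ge10$, $\gamma>0$ and $|\varepsilon|\le M\kappa$. The flow (1) converges to an interpolator, and*

$$
\sup_t\|\beta_{S^c}(t)\|^2\le CM^2k\,\frac nd,\qquad \Big|\frac{\alpha_{GR,j}}\alpha-1\Big|\le\frac CM\quad(j\notin S).
$$

*(i) If $\Gamma\le\frac12\log(d/n)$, which includes F-GR, SAM and DB, then*

$$
\sup_t\|\beta(t)\|^2\le CM^2k\,\frac nd,\qquad \Big|\log\frac{\alpha_{GR,i}}\alpha-\frac{\Gamma(\beta_i^*)^2}2\Big|\le C\quad(i\in S).
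$$

*(ii) If $\Gamma\ge1$, then every $i\in S$ satisfies $\alpha_{GR,i}\ge(1-C/M)\alpha$ and*

$$
\big|\beta_{\infty,i}-T_\lambda(\beta_i^*)\big|\le C\sqrt{\frac{\log M}{\Gamma}},\qquad \lambda=\sqrt{\frac{\log(d/n)}{\Gamma}}. \tag{4}
$$

The proof is in Appendix B.

Part (i) extends the $c_1$ term of (2) to all $\gamma$, because $c_1\approx(\beta^*)^2/2$ and $\Gamma\approx-\gamma\varepsilon$ for small $\gamma\kappa$. F-GR can therefore shrink $\alpha_{GR}$ by a factor $e^{\Omega(M)}$. However, the shrinkage falls only on the coordinates that carry the signal. The other coordinates fit the labels, and by (3) the predictor satisfies $\|\beta(t)\|^2\le CM^{-9}$ at all times. Early stopping does not help.

Part (ii) describes the opposite effect. B-GR multiplies the kernel weight of coordinate $i$ by about $e^{\Gamma(\beta_i^*)^2}$, until that coordinate competes with all the irrelevant features together. This requires a factor of about $d/n$, which explains the threshold $\lambda$. The error in (4) is $o(\lambda)$ when $\log M=o(\log(d/n))$, so in that regime the threshold is sharp, including its constant.

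If $\gamma\ge1/(2\kappa)$ and $\varepsilon=-M\kappa$, then $\Gamma\ge M/4$. Since $|T_\lambda(b)-b|\le\lambda$ and $M\le d$, the theorem gives

$$
\|\beta_\infty-\beta^*\|^2\le \frac{Ck\log d}{M}. \tag{5}
$$

The left side is the excess test error. Combining (5) with part (i) yields the following separation.

**Corollary 3.3.** *Let the nonzero entries of $\beta^*$ be $\pm1$, let $\eta\in(0,1)$, and let Assumption 3.1 hold with $M=C\eta^{-1}\log d$ for a sufficiently large $C$. With probability at least $1-1/d$, for every $\kappa\ge10$:*

- *B-GR with $\varepsilon=-M\kappa$ and any $\gamma\ge1/(2\kappa)$ has $\|\beta_\infty-\beta^*\|^2\le\eta\|\beta^*\|^2$.*
- *DB and F-GR with any $0\le\varepsilon\le M\kappa$ and any $\gamma>0$ have $\inf_t\|\beta(t)-\beta^*\|^2\ge0.99\|\beta^*\|^2$.*

For fixed $k$ and $\eta$, this holds for all $n$ between $\mathrm{polylog}(d)$ and $d/\mathrm{polylog}(d)$. For DB we can take $M$ constant in Theorem 3.2, so its failure persists up to $n=d/(Ck^2)$.

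With noisy labels, B-GR even improves on the rich limit. Take fixed $k$, $d=n^2$, and Gaussian noise of variance $\sigma^2\in(0,1)$. With $M=n^{1/12}$, the bound (5) is $O(n^{-1/12}\log n)$. The minimum L1 interpolator has error $(1+o(1))\sigma^2/\log(d/n)$ in this setting (Wang et al., 2022).

## 4 Arbitrary Ascent Steps

Theorem 3.2 restricts the step and the initialization. We now turn to data for which the flow is exactly two-dimensional, so that all steps can be treated.

### 4.1 Setting

Consider one sample $(x,1)$ with $d\ge2$ and

$$
1=x_1>x_2\ge\dots\ge x_d>0.
$$

The minimum L1 interpolator is $e_1$. In this section, put $\kappa=2\alpha^2\|x\|^2$. For $s\in\mathbb R$, define the interpolator

$$
\beta_i[s]=2\alpha^2e^{-sx_i^2}\sinh(v[s]\,x_i),
$$

where $v[s]>0$ is the unique number with $\langle x,\beta[s]\rangle=1$. The unregularized gradient flow converges to $\beta[0]$.

### 4.2 Results

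**Proposition 4.1.** *If the flow (1) converges to an interpolator, then $\beta_\infty=\beta[s]$ and $\alpha_{GR,i}=\alpha e^{-sx_i^2/2}$ for some $s\in\mathbb R$. The function $\|\beta[s]\|_1$ is strictly increasing, $\beta_1[s]$ is strictly decreasing, and $\beta[s]\to e_1$ as $s\to-\infty$.*

Thus, for one sample, the inequality $\alpha_{GR,i}<\alpha$ certifies that GR has made the L1 norm *larger*. The next theorem describes which solutions can be reached.

**Theorem 4.2.** *In each case below, the flow exists for all $t\ge0$.*

*(i) Let $\alpha>0$ and $0\le\varepsilon\le\gamma$, which includes DB and SAM. Then $\beta_1(t)<\beta_1[0]$ for all $t$. If the flow converges to an interpolator, then $\|\beta_\infty\|_1>\|\beta[0]\|_1$.*

*(ii) Let $\|x\|^2\ge2$, $\kappa\ge10$ and $\gamma\kappa\ge4$. Then $\liminf_{t\to\infty}\beta_1(t)\le0.7$ for every $\varepsilon\ge0$.*

*(iii) Fix any $\alpha,\gamma>0$. For $\varepsilon\le-1/\kappa$, the flow converges to an interpolator. As $\varepsilon\to-\infty$, we have $\beta_\infty\to e_1$ and $\alpha_{GR,i}\to\infty$ for every $i$.*

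This theorem also gives a statistical lower bound. Let $d=1+D^3$, and split the coordinates $2,\dots,d$ into $D^2$ blocks of size $D$. To draw a sample, choose $y$ uniformly from $\{\pm1\}$ and set the first feature equal to $y$. Choose one block uniformly, fill it with independent uniform values from $\{\pm\frac12\}$, and set the other features to zero. The target $e_1$ has zero test error $\mathcal E(\beta)=\mathbb E(\langle\beta,x\rangle-y)^2$.

**Corollary 4.3.** *Draw $n$ independent samples, where $1\le n\le D/16$. With probability at least $0.99$, the following holds for all $\alpha\ge1$ and $\gamma\ge1/(2\alpha^2)$:*

- *For every $\varepsilon\ge0$, we have $\limsup_{t\to\infty}\mathcal E(\beta(t))\ge0.09$.*
- *As $\varepsilon\to-\infty$, we have $\mathcal E(\beta_\infty)\to0$.*

The lower bound holds even if the ascent step is chosen after seeing the data. Appendix C contains the proofs for this section.

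## 5 Discussion

A smaller effective initialization does not by itself give a sparser predictor. In our settings, GR changes the initialization most where the gradient is largest. Shrinking those coordinates suppresses the signal, and enlarging them selects it.

Our results concern full-batch flows, and the successful backward steps are large. They do not contradict the experiments of Karakida et al. (2022). Those experiments train deep networks with mini-batches, and train DLNs on features with a large common mean, which makes the gradient entries more uniform.

Two gaps remain in the lower bounds. On Gaussian data, we do not treat $\varepsilon>M\kappa$. For $\varepsilon>\gamma$, Theorem 4.2 does not cover $\gamma\kappa<4$ or early stopping. It would also be interesting to know whether $k^2$ in (3) can be reduced to $k$.

# Appendices

## A Dynamics of GR in the DLN

Let $Z=X/\sqrt n$, with columns $z_i$, and define

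$$
\rho=\frac{X\beta-y}{\sqrt n},\qquad g=Z^\top\rho,\qquad a=w_+^2+w_-^2,\qquad h=Z^\top Z\,(2ga+\varepsilon g^2\beta).
$$

We have $\nabla_{w_\pm}\mathcal L=\pm gw_\pm$. The shifted weights $(1\pm\varepsilon g)w_\pm$ give the predictor $\beta+2\varepsilon ga+\varepsilon^2g^2\beta$, so they replace $g$ by $g+\varepsilon h$. For every $\varepsilon$, including zero, (1) becomes

$$
\dot w_\pm=-\big[\pm(g+\gamma h)+\gamma g(g+\varepsilon h)\big]w_\pm .
$$

In particular, the weights stay positive. With $p=2w_+w_-$ and $u=\log(w_+/w_-)$, we have $\beta=p\sinh u$, $a=p\cosh u$, and

$$
\dot u=-2(g+\gamma h),\qquad \frac{d}{dt}\log p=-2\gamma g(g+\varepsilon h). \tag{S.1}
$$

This is the differential form of the integral representation in Karakida et al. (2022).

## B Analysis on Gaussian Data

Constants in $O(\cdot)$ are absolute, and $M_0$ is chosen after all of them. Put

$$
\mu=M^{-5}k^{-1/2},\qquad P_0=n/d\le M^{-11},
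$$

and relabel the coordinates so that $S=\{1,\dots,k\}$.

### B.1 Properties of the Data

Condition on $\xi$, and write $\xi/\sqrt n=\sigma z_0$ with $\|z_0\|=1$ and $0\le\sigma\le1$. Let $Z_+=[Z_S,z_0]$ and $Z_o=Z_{S^c}$. Let $\Pi$ be the orthogonal projection onto the range of $Z_+$.

**Lemma B.1.** *With probability at least $1-1/d$:*

- *(D1) $\|Z_+^\top Z_+-I\|\le\mu$.*
- *(D2) $\|\Pi z_j\|\le\mu$ and $\|z_j\|\le2$ for all $j\notin S$.*
- *(D3) $\|P_0Z_oZ_o^\top-I\|\le\mu$.*
- *(D4) $P_0\|Z_o^\top v\|_4^4\le(\mu^2/k)\|v\|^4$ for all $v\in\mathbb R^n$.*

*Proof.* We use two standard facts about an $N\times m$ standard Gaussian matrix with $N\ge m$.

- Its singular values lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).
- Its $\ell_2\to\ell_4$ norm is at most $\sqrt m+(3N)^{1/4}+t$ with probability at least $1-e^{-t^2/2}$. This is the Chevet–Gordon inequality (Gordon, 1985) combined with Gaussian concentration.

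Take $t=3\sqrt{\log d}\le\sqrt n$. Apply the first fact to $X_S$, $X_{S^c}^\top$, $X_S^\top z_0$, $\sqrt n z_j$ and $\sqrt n\,\Pi z_j$. The last vector is standard Gaussian in dimension $k+1$, conditionally on $X_S$. Apply the second fact to $X_{S^c}^\top$.

By a union bound, with probability at least $1-1/d$, we have $\|z_j\|\le2$, and the other norms in (D1) and (D2) are $O(\sqrt{(k+\log d)/n})$. The norm in (D3) is $O(\sqrt{n/d})$. The left side of (D4) is $O(1/n+n/d)\|v\|^4$. Finally, (3) gives

$$
\frac{k+\log d}n\le\frac{\mu^2}M,\qquad \max\Big(\frac1n,\frac nd\Big)\le\frac{\mu^2}{Mk},
$$

and the factor $M$ absorbs the constants. ∎

The rest of the argument is deterministic. By (D1), the polar factor $Q=Z_+(Z_+^\top Z_+)^{-1/2}$ has orthonormal columns and satisfies $\|Z_+-Q\|\le\mu$. We use an orthonormal basis of $\mathbb R^n$ that starts with these columns. Then $\|z_i-e_i\|\le\mu$ for $i\in S$, and $\Pi$ projects onto the first $k+1$ coordinates.

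### B.2 Rescaled Dynamics

Define

$$
E=\frac\varepsilon\kappa,\quad \vartheta=\frac{2\gamma\kappa}{1+2\gamma\kappa},\quad \omega=\frac1{2\kappa^2},\quad P=\frac p\kappa,\quad A=\frac a\kappa,\quad U=\kappa u.
$$

Then $|E|\le M$, $0<\vartheta<1$, $\omega\le1/200$ and $\Gamma=-\vartheta E/2$. Also $P(0)=P_0\mathbf 1$, $U(0)=0$, and

$$
\beta=PU\,\frac{\sinh u}{u},\qquad A=P\cosh u. \tag{S.2}
$$

Introduce

$$
G=Z\operatorname{diag}(A)Z^\top,\quad B=Z\operatorname{diag}(g\beta)Z^\top,\quad K=G+\tfrac E2B,\quad \bar h=Z^\top K\rho=\frac h{2\kappa}.
$$

Let a prime denote differentiation in $\tau=2\kappa(1+2\gamma\kappa)t$. Equation (S.1) gives

$$
U'=-(1-\vartheta)g-\vartheta\bar h,\qquad (\log P)'=2\Gamma g\bar h-\vartheta\omega g^2. \tag{S.3}
$$

Since $\beta'=AU'+\beta(\log P)'$, we also obtain

$$
\rho'=-\big[(1-\vartheta)G+\vartheta\omega B+\vartheta(G+EB)K\big]\rho. \tag{S.4}
$$

### B.3 Control of the Trajectory

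Let $G_o$ and $B_o$ be the contributions of the columns outside $S$ to $G$ and $B$.

**Lemma B.2.** *The flow exists for all time, converges to an interpolator, and always satisfies*

- *(H1) $A_i\le3M$, $|g_i|\le2$, $|\beta_i|\le2$ and $Eg_i\beta_i\ge-1/10$ for all $i\in S$;*
- *(H2) $\|G_o-I\|\le2\mu$ and $\|B_o\|\le\mu$.*

*Proof.* At $\tau=0$, these inequalities are strict by (D1) and (D3). We assume that they hold on an interval $[0,\bar\tau]$ and prove that they are strict there. Write $O_*(b)$ for $O(be^{-\tau/2})$.

**Step 1: the residual.** Define the $n\times n$ diagonal matrices

$$
\bar G=I+\operatorname{diag}(A_S,0),\qquad \bar B=\operatorname{diag}((g\beta)_S,0),\qquad \bar K=\bar G+\tfrac E2\bar B.
$$

By (H1), (H2) and $\|Z_+-Q\|\le\mu$,

$$
\|G-\bar G\|=O(M\mu),\qquad \|B-\bar B\|=O(\mu),\qquad \|K-\bar K\|=O(M\mu).
$$

The matrices $G$, $EB$ and $K$ have norm $O(M)$. Hence (S.4) becomes

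$$
\rho'=-D\rho+O(M^2\mu\|\rho\|),\qquad D=(1-\vartheta)\bar G+\vartheta\omega\bar B+\vartheta(\bar G+E\bar B)\bar K. \tag{S.5}
$$

Denote the diagonal entries of $\bar K$ and $D$ by $K_i$ and $D_i$, and put $N_i=1-\vartheta+\vartheta K_i$. By (H1), for every $i\le n$,

$$
K_i\ge0.95,\qquad D_i\ge1-\vartheta+\vartheta(0.9K_i-0.02)\ge\tfrac45N_i\ge\tfrac34. \tag{S.6}
$$

The initial residual $\rho(0)=-Z_S\beta_S^*-\sigma z_0$ has norm at most $2\sqrt k$. Since $M^2\mu\le M^{-3}$, it follows that

$$
\|\rho\|\le2\sqrt k\,e^{-\tau/2},\qquad \|K\rho\|=O_*(M\sqrt k). \tag{S.7}
$$

The error term in (S.5) is therefore $O_*(M^{-3})$. Let $\phi_i(\tau)=\exp(-\int_0^\tau D_i)\le e^{-3\tau/4}$. Variation of constants gives, in Euclidean norm,

$$
\rho(\tau)=\operatorname{diag}(\phi(\tau))\,\rho(0)+O_*(M^{-3}).
$$

We have $\Pi\rho(0)=\rho(0)$ and $(I-\Pi)\bar K=I-\Pi$. Consequently,

$$
\|(I-\Pi)\rho\|+\|(I-\Pi)K\rho\|=O_*(M^{-3}). \tag{S.8}
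$$

For $i\in S$, we have $\rho_i(0)=-\beta_i^*+O(M^{-5})$. We also have $g_i=\rho_i+O(\mu\|\rho\|)$ and $\bar h_i=K_i\rho_i+O(M\mu\|\rho\|)$. Thus

$$
g_i=-\beta_i^*\phi_i+O_*(M^{-3}),\qquad \bar h_i=-K_i\beta_i^*\phi_i+O_*(M^{-2}). \tag{S.9}
$$

**Step 2: coordinates outside the support.** For $j\notin S$, (D2), (S.7) and (S.8) give $g_j,\bar h_j=O_*(M^{-3})$. Integrating (S.3), we find

$$
U_j=O(M^{-3}),\qquad \log(P_j/P_0)=O(M^{-5}). \tag{S.10}
$$

These quantities are small and $|u_j|\le|U_j|$, so (S.2) and (S.3) imply

$$
|\beta_j|=O(P_0|U_j|),\qquad \Big|\frac{A_j}{P_0}-1\Big|=O\Big(U_j^2+\int_0^\tau\big(M|g_j\bar h_j|+g_j^2\big)\Big). \tag{S.11}
$$

Moreover, $U=Z^\top\nu$, where $\nu=-\int_0^\tau((1-\vartheta)\rho+\vartheta K\rho)$ has norm $O(M\sqrt k)$.

For a unit vector $v$ and any $v_1,v_2$, Hölder's inequality and (D4) give

$$
P_0\sum_{j\notin S}(z_j^\top v)^2\,|z_j^\top v_1|\,|z_j^\top v_2|\le\frac{\mu^2}k\|v_1\|\|v_2\|.
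$$

Apply this with $(v_1,v_2)$ equal to $(\nu,\nu)$, $(\rho,K\rho)$, $(\rho,\rho)$ and $(\rho,\nu)$. By (S.7) and (S.11),

$$
\|G_o-P_0Z_oZ_o^\top\|=O(M^2\mu^2),\qquad \|B_o\|=O(M\mu^2).
$$

Together with (D3), this proves (H2) strictly.

The second bound in (S.11) also holds with $P_j\sinh(u_j)/u_j$ in place of $A_j$. The same argument and (S.2) then give $Z_o\beta_{S^c}=(I+O(\mu))\nu$. Using also the first bound in (S.11) and (D3), we obtain

$$
Z_o\beta_{S^c}=\nu+O(M^{-4}),\qquad \|\beta_{S^c}\|^2=O(P_0\|\nu\|^2)=O(M^2kP_0). \tag{S.12}
$$

**Step 3: coordinates in the support.** Fix $i\in S$ and put $b=|\beta_i^*|$. If $\beta_i^*<0$, replace $g_i,\bar h_i,u_i,U_i,\beta_i$ by their negatives in what follows.

Take the inner product of $z_i$ with $\rho=Z_S(\beta_S-\beta_S^*)-\sigma z_0+Z_o\beta_{S^c}$. By (D1), (H1) and (S.12), we get $g_i=\beta_i-b+U_i+O(M^{-4})$. Hence (S.9) yields

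$$
\beta_i+U_i=b(1-\phi_i)+O(M^{-3}). \tag{S.13}
$$

The numbers $\beta_i$ and $U_i$ have the same sign, so both lie in $[-O(M^{-3}),\,b+O(M^{-3})]$. In particular, $|\beta_i|<2$ and $|u_i|\le0.11$. By (S.2),

$$
P_i|U_i|\le|\beta_i|\le2P_i,\qquad A_i\le1.01P_i. \tag{S.14}
$$

Also, $|g_i|<2$ by (S.9). Now define

$$
V(\tau)=\int_0^\tau bN_i\phi_i,\qquad W(\tau)=\int_0^\tau b^2\phi_i^2\,(2\Gamma K_i-\vartheta\omega).
$$

Substituting (S.9) into (S.3) and integrating gives

$$
U_i=V+O(M^{-2}),\qquad \log(P_i/P_0)=W+O(M^{-1}). \tag{S.15}
$$

Suppose first that $\varepsilon\ge0$. Then $W\le0$, so $P_i\le2P_0$. By (S.14), $A_i=O(P_0)$ and $|Eg_i\beta_i|=O(MP_0)$. Thus (H1) is strict.

Suppose next that $\varepsilon<0$. We have $g_i\le O(M^{-3})$ and $\beta_i\ge-O(M^{-3})$, so $g_i\beta_i\le O(M^{-3})$. Therefore $Eg_i\beta_i\ge-O(M^{-2})>-1/10$. Next, $2\Gamma K_i\le M\vartheta K_i\le MN_i$ and $b\phi_i\le1$ imply $W'\le MV'$. By (S.15),

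$$
\log(P_i/P_0)\le MU_i+1.
$$

So either $P_i\le e^2P_0$, or $U_i\ge1/M$. In the second case, (S.14) gives $P_i\le2M$. In both cases $A_i<3M$, and (H1) is strict.

**Step 4: continuation.** The bounds (H1) and (S.10) keep $w$ bounded. By continuity, the flow exists for all time and every estimate above holds for all $\tau$. The derivatives in (S.3) are integrable by (S.7), so $w$ converges. Its limit interpolates because $\rho\to0$. ∎

### B.4 Proof of Theorem 3.2

Convergence and the statements outside $S$ follow from Lemma B.2, (S.10) and (S.12), since $\alpha_{GR}^2/\alpha^2=P(\infty)/P_0$.

Fix $i\in S$ and keep the notation of Step 3. Put $\ell=\log(d/n)$. Let $\tau_*\in(0,\infty]$ be the first time at which $P_i=M^{-2}$. Up to this time, (S.14) gives $A_i,\beta_i=O(M^{-2})$. Hence $K_i$ and $D_i$ are both $1+O(M^{-1})$, and

$$
2\Gamma K_i-\vartheta\omega=2\Gamma D_i+O(1).
$$

Since $(\phi_i^2)'=-2D_i\phi_i^2$ and $\int_0^\infty\phi_i^2=O(1)$, equation (S.15) gives

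$$
\log(P_i/P_0)=\Gamma b^2(1-\phi_i^2)+O(1)\qquad(\tau\le\tau_*). \tag{S.16}
$$

**Part (i).** If $\Gamma\le\ell/2$, then (S.16) gives $P_i=O(\sqrt{P_0})<M^{-2}$. Thus $\tau_*=\infty$, and $\beta_i^2=O(P_0)$ at all times by (S.14). Summing over $S$ and adding (S.12) proves the first claim. Letting $\tau\to\infty$ in (S.16) proves the second.

**Part (ii).** Let $\Gamma\ge1$, and put $\delta=\sqrt{(\log M)/\Gamma}\ge M^{-1/2}$. Since $K_i\ge0.95$, we have $N_i\le1.06K_i$ and

$$
2\Gamma K_i-\vartheta\omega\ge\Gamma N_i. \tag{S.17}
$$

In particular $W\ge0$, so (S.15) proves the lower bound on $\alpha_{GR,i}$.

If $\tau_*=\infty$, then (S.16) gives $\Gamma b^2\le\ell+O(1)$. Thus $T_\lambda(b)=O(\delta)$ and $\beta_{\infty,i}=O(M^{-2})$, which proves (4).

Otherwise, put $b_*=b\phi_i(\tau_*)$. At $\tau_*$, equation (S.16) reads

$$
\ell-2\log M=\Gamma(b^2-b_*^2)+O(1).
$$

Hence $b_*^2=b^2-\lambda^2+O(\delta^2)$, which implies $|b_*-T_\lambda(b)|=O(\delta)$.

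Let $\Delta=V(\infty)-V(\tau_*)\ge0$. Subtract (S.13) at $\tau_*$ from (S.13) at $\infty$, and use (S.15) and $\beta_i(\tau_*)=O(M^{-2})$. This gives

$$
\beta_{\infty,i}=b_*-\Delta+O(M^{-2}).
$$

It remains to show that $\Delta=O(\delta)$. By (S.6),

$$
V(\infty)-V(\tau)\le\tfrac54\int_\tau^\infty bD_i\phi_i=\tfrac54\,b\phi_i(\tau).
$$

Together with (S.17), this yields

$$
W'\ge\Gamma b\phi_iV'\ge\tfrac45\Gamma\,(V(\infty)-V)\,V'.
$$

Integrate from $\tau_*$ to $\infty$. Since $P_i\le3M$ and $P_i(\tau_*)=M^{-2}$, equation (S.15) gives

$$
\tfrac25\Gamma\Delta^2\le W(\infty)-W(\tau_*)\le\log(3M^3)+O(1).
$$

Therefore $\Delta=O(\delta)$, and (4) follows. ∎

## C Analysis for Arbitrary Steps

The notation of Appendix B is not used here.

### C.1 Reduction to the Plane

For one sample, $g$ and $h$ are multiples of $x$. By (S.1), there are scalar functions $v(t)$ and $s(t)$, starting at zero, with

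$$
\beta_i=2\alpha^2e^{-sx_i^2}\sinh(vx_i),\qquad a_i=2\alpha^2e^{-sx_i^2}\cosh(vx_i).
$$

Regard the following quantities as functions of $(v,s)$:

$$
r=1-\langle x,\beta\rangle,\qquad K=\sum_ix_i^2a_i,\qquad J=\sum_ix_i^3\beta_i,\qquad H=2K-\varepsilon rJ.
$$

Then $g=-rx$ and $h=-rHx$, so

$$
\dot v=2r(1+\gamma H),\qquad \dot s=2\gamma r^2(1+\varepsilon H),\qquad \dot r=-K\dot v+J\dot s. \tag{S.18}
$$

Eliminating $H$ gives

$$
\dot s=\varepsilon r\dot v+2(\gamma-\varepsilon)r^2. \tag{S.19}
$$

Points with $r=0$ are equilibria, so $r(t)>0$ throughout. At $v=0$ we have $\dot v>0$, so $v(t)>0$ for $t>0$. Thus $0<v<v[s]$, and

$$
0<\beta_i(t)<\beta_i[s(t)]\le1/x_i\qquad(t>0). \tag{S.20}
$$

Since $a^2=p^2+\beta^2$, the weights stay bounded as long as $s$ is bounded below. We will also use the inequalities

$$
J\le vK,\qquad\text{and}\qquad K\ge\kappa,\quad \kappa v\le1-r\quad\text{when }s\le0. \tag{S.21}
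$$

They follow from $x_i\le1$ and $z\le\sinh z\le z\cosh z$ for $z\ge0$.

### C.2 Proof of Proposition 4.1

Suppose that $w$ converges to an interpolator. The limit of $K$ is positive, and (S.18) gives $\dot r/r\to-2K(1+2\gamma K)<0$. Thus $r$ decays exponentially, and $(v,s)$ has a finite limit. This proves the representation of $\beta_\infty$ and $\alpha_{GR}$.

Along the curve $r=0$, we have $dv[s]/ds=J/K>0$. Hence

$$
\frac d{ds}\log\beta_i[s]=x_i^2\Big(\frac JK\,\frac{\coth(v[s]x_i)}{x_i}-1\Big).
$$

The bracket is a continuous, strictly decreasing function of $x_i$. Since $\sum_ix_i\,d\beta_i[s]/ds=0$ and $x_d<1$, it vanishes at some $\bar x\in(x_d,1)$. So $d\beta_i[s]/ds$ has the sign of $\bar x-x_i$. In particular, $d\beta_1[s]/ds<0$ and

$$
\frac d{ds}\|\beta[s]\|_1=\sum_i\Big(1-\frac{x_i}{\bar x}\Big)\frac{d\beta_i[s]}{ds}>0.
$$

Finally, $\beta_j[s]/\beta_1[s]\le e^{s(1-x_j^2)}\to0$ as $s\to-\infty$ for $j\ge2$. The interpolation constraint gives $\beta[s]\to e_1$. ∎

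### C.3 Proof of Theorem 4.2

**Part (i).** If $\varepsilon=0$, then $s$ is strictly increasing. For $0<\varepsilon\le\gamma$, let $F$ solve

$$
F'(v)=\varepsilon\max\{r(v,F(v)),0\},\qquad F(0)=0.
$$

The right side is locally Lipschitz and lies in $[0,\varepsilon]$ for $v\ge0$. Thus $F$ exists on $[0,\infty)$, and $F(v)>0$ for $v>0$ because $F'(0)=\varepsilon$.

Put $q=s-F(v)$. By (S.19), the Lipschitz property and $r(t)>0$,

$$
\dot q=m(t)q+2(\gamma-\varepsilon)r^2,\qquad q(0)=0,
$$

with $m$ locally bounded. Hence $q\ge0$, that is, $s\ge F(v)$.

In both cases $s\ge0$, so the flow is global. An interpolating limit has $v_\infty>0$, and therefore $s_\infty>0$. Both claims now follow from (S.20) and Proposition 4.1.

**Part (ii).** Define

$$
\pi(s)=\frac{e^{-s}}{\sum_ix_i^2e^{-sx_i^2}}.
$$

This function is strictly decreasing, tends to $1$ as $s\to-\infty$, and has $\pi(0)\le1/2$. Choose $s_*<0$ with $\pi(s_*)=2/3$. By (S.21), $v[s_*]\le0.1$. Whenever $s(t)\ge s_*$, (S.20) and Proposition 4.1 give

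$$
\beta_1(t)\le\beta_1[s_*]\le\pi(s_*)\frac{\sinh v[s_*]}{v[s_*]}<0.7. \tag{S.22}
$$

This settles $0\le\varepsilon\le\gamma$, where $s\ge0$. Assume from now on that $\varepsilon>\gamma$, and put $\psi=\varepsilon rJ/K$, so that $H=K(2-\psi)$.

We claim that $\dot\psi>0$ whenever $s\le s_*$ and $\psi=3/2$. At such a point, $\varepsilon r=3K/(2J)$. Equations (S.18) and (S.19) give

$$
\dot v=r(2+\gamma K),\qquad \frac{3\gamma rK^2}{2J}<\dot s<\frac{3K}{2J}\,\dot v.
$$

Since $\gamma K\ge\gamma\kappa\ge4$, the lower bound on $\dot s$ yields

$$
\dot r>rK(\gamma K/2-2)\ge0.
$$

Next, let $K_4=\sum_ix_i^4a_i$ and $J_5=\sum_ix_i^5\beta_i$. We have $J_5\le J$ and $J/K\le v\le0.1$. Since $\cosh(vx_i)\le\cosh v$, we also have $K_4/K\ge a_1/K\ge\pi(s)\ge2/3$. Therefore

$$
\frac d{dt}\log\frac JK=\Big(\frac{K_4}J-\frac JK\Big)\dot v-\Big(\frac{J_5}J-\frac{K_4}K\Big)\dot s\ \ge\ \frac KJ\Big(\frac23-\frac1{100}-\frac12\Big)\dot v>0.
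$$

Both $r$ and $J/K$ are increasing at this point, which proves the claim.

Every maximal time interval on which $s<s_*$ begins at a point with $\dot s\le0$. By (S.18), $\psi>2$ at that point. The claim keeps $\psi>3/2$ throughout the interval. Since $\psi\le\varepsilon rv$ and $r,v\le1$, we have $r\ge1/\varepsilon$ and $v\ge1/\varepsilon$ there. These portions of the trajectory lie in

$$
\Omega=\{(v,s): s\le s_*,\ 1/\varepsilon\le v\le0.1,\ r\ge1/\varepsilon\}.
$$

This set is compact, because $2\alpha^2e^{-s}v\le1$ bounds $s$ below on it. In particular, the flow is global.

Suppose that $s(t)<s_*$ for all large $t$. The region $\{r>0\}=\{v<v[s]\}$ contains no equilibrium, since $1+\gamma H=1+\varepsilon H=0$ would force $\gamma=\varepsilon$. By the Poincaré–Bendixson theorem, $\Omega$ then contains a periodic orbit. A planar periodic orbit encloses an equilibrium, and the interior of this orbit lies in the simply connected region $\{r>0\}$. This is a contradiction. Hence (S.22) applies at arbitrarily large times.

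**Part (iii).** Let $\varepsilon\le-1/\kappa$. Whenever $s\le0$, we have $H\ge2K\ge2\kappa$, so $|\varepsilon|H\ge2$. By (S.18), $s$ is strictly decreasing and $v$ is strictly increasing for all time, and $\dot r\le-2\kappa r$. The inequality $2\alpha^2e^{-s}v\le1$ bounds both monotone variables. The flow therefore converges to an interpolator.

Along the trajectory,

$$
-\frac{ds}{dv}=\frac{\gamma r(|\varepsilon|H-1)}{1+\gamma H}\ge r\Lambda,\qquad \Lambda=\frac{|\varepsilon|\gamma\kappa}{1+2\gamma\kappa}.
$$

While $v\le v_\infty/2$, convexity of $\sinh$ and $s\ge s_\infty$ give $\langle x,\beta\rangle\le1/2$, so $r\ge1/2$. Integrating over this range yields

$$
-s_\infty\ge\tfrac14\Lambda\,v[s_\infty].
$$

Suppose that $s_\infty\ge-L$ along a sequence $\varepsilon\to-\infty$. Then $L\ge\Lambda v[-L]/4\to\infty$, which is impossible. So $s_\infty\to-\infty$, and Proposition 4.1 completes the proof. ∎

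### C.4 Proof of Corollary 4.3

The $n$ samples use distinct blocks with probability at least $1-n^2/(2D^2)>0.99$. Assume this event.

Negating a sample together with its label leaves the loss unchanged. Negating a feature exchanges its two weights, which are equal at initialization. We may therefore assume that all labels equal $1$ and all nonzero features are positive. This requires no sign change of the first coordinate of $\beta$. Coordinates in unused blocks keep $\beta_j=0$.

On the remaining $1+nD$ coordinates, put

$$
\tilde x=\Big(1,\frac1{2n},\dots,\frac1{2n}\Big).
$$

If a vector $z$ is constant on the $nD$ noise coordinates, then $Xz=\langle\tilde x,z\rangle\mathbf 1$. Also $X^\top\mathbf 1/n=\tilde x$. Thus, for weights with this symmetry, the vectors $g$ and $h$ of Appendix A equal those of the single sample $(\tilde x,1)$. By uniqueness of solutions, the two flows coincide.

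We have $\|\tilde x\|^2=1+D/(4n)\ge5$, so $\kappa\ge10\alpha^2\ge10$ and $\gamma\kappa\ge5$. Finally, the test error is

$$
\mathcal E(\beta)=(1-\beta_1)^2+\frac1{4D^2}\sum_{j\ge2}\beta_j^2.
$$

The two claims follow from parts (ii) and (iii) of Theorem 4.2. ∎
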